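\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{fullpage}

\def\rr{\mathbb R}
\def\qq{\mathbb Q}
\def\zz{\mathbb Z}
\def\nn{\mathbb N}
\def\xin{X^\mathrm{in}}
\def\pos{\mathrm{Pos}^{>}_\nu}
\def\ks{k^{>}_\nu}
\def\bigk{\mathbf{K}^{\geqslant}_\nu}
\def\kdiag{\mathbf{K}^{\rm diag}_\nu}
\def\Idd{\operatorname{Id}}
\def\poly{\operatorname{poly}}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Quadratic Maximization over the Reachable Values of a Fixed Linear System:\\
The maximizer rank can be NP-hard to over-approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To maximize a quadratic function over the reachable values of a stable diagonalizable system, Adjé's method scans the ranks until it meets a positive term, and computes from this term an over-approximation of the smallest maximizer rank. In this paper, we show that, unless $\mathrm P=\mathrm{NP}$, the scan cannot in general be replaced by an efficiently computable bound of comparable quality. For every $\gamma$, we construct one \emph{fixed} system, of large dimension and spectral radius $1/2$, for which it is NP-hard to over-approximate the maximizer rank within its $\gamma$-th power. The objective is $\pm\|x\|^2+q^\intercal x$, the vector $q$ is the only input, and a positive term is guaranteed to exist. These systems have two independent frequencies. This number is the smallest possible: for every fixed rational stable diagonalizable matrix with at most one independent frequency, a constant-factor over-approximation is computable in polynomial time. As a by-product, we obtain one fixed linear recurrence whose positivity problem is coNP-hard. Finally, an example shows, without any complexity assumption, that the first positive term can have a rank doubly exponential in the dimension.
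\end{abstract}

\section{Introduction}
\subsection{Motivation}
Checking a quadratic specification on a linear loop amounts to maximizing a quadratic function along infinite trajectories. The usual approach truncates the trajectories at a rank which is known to come after a maximizer. Its cost is proportional to this rank, so one wants the rank to be nearly as small as possible, and one would like to know it before starting the computation.

A favourable situation occurs when many specifications are checked on the same system. The matrix can then be analysed once and for all, at any cost. One may expect that, if this matrix is moreover normal and strongly contracting, a good truncation rank is easy to predict from the specification. We prove that this is false unless $\mathrm P=\mathrm{NP}$.

\subsection{Context}
We follow the notations of Adjé~\cite{adje20}. Let $A$ be a $d\times d$ matrix, $\xin\subset\rr^d$ a non-empty polytope, $Q$ a symmetric matrix and $q$ a vector. The problem is to compute
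\begin{equation}
\label{optpb}
\sup_{k\in\nn}\nu_k,\qquad\text{where}\quad \nu_k=\max_{x\in\xin}\ (A^kx)^\intercal Q A^kx+q^\intercal A^kx .
\end{equation}
Stable affine systems reduce to this form by a translation.

\begin{assumption}
\label{assum}
All the data are rational, $A$ is diagonalizable, and its spectral radius satisfies $\rho(A)<1$.
\end{assumption}

The polytope is given by linear inequalities. We write $L$ for the bit size of $(Q,q,\xin)$, and all ranks are written in binary. The sequence $\nu$ tends to $0$. Hence, if $\pos=\{k\mid\nu_k>0\}$ is not empty, the supremum is attained and we can define
\[
\ks=\min\pos,\qquad \bigk=\min\Big\{k\ \Big|\ \nu_k=\sup_j\nu_j\Big\}\ \geq\ \ks .
\]
The integer $\bigk$ is the best truncation rank.

The algorithm of~\cite{adje20} accepts $Q\succeq0$ or $Q\prec0$ and has two loops. The first one looks for $\ks$ by computing $\nu_0,\nu_1,\dots$, and reports a failure when it reaches a user-defined limit $N$. The second one runs up to an explicit integer $\kdiag(j)$, built from a positive term $\nu_j$. The stated aim of~\cite{adje20} is to over-approximate $\bigk$ as tightly as possible. We ask how tight an over-approximation of $\bigk$, or a safe value of $N$, can be when it has to be computed in polynomial time.

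\subsection{Related works}
Truncation ranks have also been derived from Lyapunov functions and comparison functions~\cite{adje18,adje25a,adje25b}. Similar bounds appear in robust-to-dynamics optimization~\cite{ag} and for maximal admissible sets~\cite{ok}. These works construct upper bounds, whereas we study the limits of any such construction.

For $Q=0$ and a single initial point, the emptiness of $\pos$ is the positivity problem for simple linear recurrences. Its decidability is announced in two recent preprints~\cite{dec1,dec2}, which we do not use. In our hard instances $\pos$ is known to be non-empty, and the difficulty is to locate it.

The closest lower bounds are the NP-hardness of the Skolem problem, due to Blondel and Portier~\cite{bp}, and the hardness of positivity for the universal theory of the reals, due to Ouaknine and Worrell~\cite{ow}. From the latter we borrow the idea of evaluating a polynomial along a dense orbit of a torus. In these results, and in all the hardness results on linear recurrences that we are aware of, the recurrence is part of the input and its roots are chosen by the reduction. Here the roots are fixed in advance. Two positive results point in the opposite direction. For a fixed order, Bacik, Ouaknine and Worrell~\cite{bow} decide in randomized polynomial time whether a recurrence has a \emph{zero} before a rank given in binary. For a fixed number of frequencies, simultaneous Diophantine approximation takes polynomial time~\cite{lagarias}. Our source of hardness is the theorem of Manders and Adleman on quadratic congruences~\cite{ma}.

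D'Costa, Lefaucheux, Neumann, Ouaknine and Worrell~\cite{dcosta} proved that the time needed to escape a compact semialgebraic set can be doubly exponential. They use a rotation, and a small hole defined by repeated squaring. The example of Section~\ref{example} combines this idea with the encoding of~\cite{ow}, so that the set becomes a single Euclidean ball. Finally, our algorithm for one frequency uses the dominant-term analysis that is standard for low-dimensional orbit problems, see~\cite{aow}.

\subsection{Contributions and Outline of the paper}
The main contribution is Theorem~\ref{mainth}. For every $\gamma$, it provides a fixed system for which it is NP-hard to distinguish $\bigk\leq M$ from $\ks>M^\gamma$. The matrix is one half of an orthogonal matrix, $\xin$ is a point and $Q=\pm\Idd$. The problem is thus to find the reachable value nearest to, or farthest from, a given point. The dimension is effective but very large, because it depends on the constant in Baker's theorem.

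Since the frequencies cannot be tuned to the instance, the reduction has to find a suitable lattice inside one given orbit. It also has to exclude all the other points of this orbit up to the rank $M^\gamma$. Baker's theorem excludes all of them but possibly one. We compute an invariant of this last point and remove it by rescaling the instance.

Section~\ref{tools} builds instances of Problem~\eqref{optpb} from trigonometric polynomials and collects the results that we quote. Section~\ref{mainresults} proves the lower bound, its consequence for a fixed recurrence (Corollary~\ref{recurrence}), and the tractability of fixed systems with at most one independent frequency (Theorem~\ref{onefreq}). Section~\ref{example} gives the doubly exponential example. Section~\ref{conclusion} lists open questions.

\section{On orbits of rational rotations}
\label{tools}
We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm.

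Let $\omega_1,\dots,\omega_s\in\qq(i)$ have modulus $1$ and be multiplicatively independent. Write $\omega_j=e^{2\pi i\theta_j}$ with $\theta_j\in(0,1)$. The numbers $1,\theta_1,\dots,\theta_s$ are linearly independent over $\qq$. By Kronecker's theorem, the sequence $(k\theta)_{k\in\nn}$ visits every non-empty open subset of $\rr^s/\zz^s$ infinitely often.

Let $E\subset\zz^s\setminus\{0\}$ be a finite set which contains no pair $\{e,-e\}$. Let $O_E$ be the block diagonal matrix made of the scalar $1$ and of the plane rotations of angles $2\pi\,e\cdot\theta$, $e\in E$. It is rational and orthogonal, of size $2|E|+1$. The \emph{system associated with $E$} is
\[
A=\tfrac12O_E,\qquad \xin=\{x_E\},\qquad x_E=(1;\,1,0;\,\dots;\,1,0)^\intercal .
\]
It satisfies Assumption~\ref{assum}. We put $c_E=\|x_E\|^2=|E|+1$.

\begin{lemma}
\label{transfer}
Let $T(\varphi)=t_0+\sum_{e\in E}\big(t_e\cos(2\pi e\cdot\varphi)+t'_e\sin(2\pi e\cdot\varphi)\big)$ have rational coefficients. For the system associated with $E$, the vector $q=2c_E\,(t_0;(t_e,t'_e)_{e\in E})$ and $Q=\pm\Idd$, we have
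\begin{equation}
\label{nuT}
\nu_k=c_E\,2^{-k}\big(2T(k\theta)\pm2^{-k}\big).
\end{equation}
If $T$ is positive somewhere, then $\pos\neq\emptyset$.
\end{lemma}
\begin{proof}
We have $\|A^kx_E\|^2=4^{-k}c_E$ and $q^\intercal A^kx_E=2^{-k}\,2c_ET(k\theta)$. By Kronecker's theorem, if $\max T>0$ then $T(k\theta)>\frac12\max T$ for arbitrarily large $k$.
\end{proof}

We use the theorem of Baker and Wüstholz~\cite{bw} in the following form, where $h$ is the absolute logarithmic height. Let $\alpha_1,\dots,\alpha_r$ be non-zero algebraic numbers and let $e_1,\dots,e_r$ be integers of modulus at most $B$, with $B\geq3$. If $\Lambda=\sum_je_j\log\alpha_j$ (principal values) is not zero, then
\[
\ln|\Lambda|\geq-C\prod_j(1+h(\alpha_j))\ln B ,
\]
where $C$ is effective and depends only on $r$ and on the degree of $\qq(\alpha_1,\dots,\alpha_r)$. Taking $-1$ among the $\alpha_j$ gives two standard consequences.
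\begin{enumerate}
\item[(B1)] For $s=2$, there is an integer $\sigma\geq1$, depending on $\omega_1,\omega_2$, such that for all $e\in\zz^3\setminus\{0\}$,
\[
|e_0+e_1\theta_1+e_2\theta_2|\geq\big(2\max\{1,|e_1|,|e_2|\}\big)^{-\sigma}.
\]
\item[(B2)] Let $\zeta$ and $\beta$ be algebraic, with $|\zeta|=1$. If $l\geq1$ and $\zeta^l\neq\beta$, then $|\zeta^l-\beta|\geq(2l)^{-C(1+h(\beta))}$, where $C$ depends only on $\zeta$ and on the degree of $\beta$.
\end{enumerate}
We also use Lenstra's theorem~\cite{lenstra}: integer linear programs with a fixed number of variables are solvable in polynomial time.

The next lemma shows that, for a fixed matrix, the whole difficulty lies in the first positive term.

\begin{lemma}
\label{after}
Fix $A$ satisfying Assumption~\ref{assum}. The term $\nu_j$ is computable exactly in time polynomial in $j+L$. Moreover, there is a constant $C_A$ such that $\bigk\leq C_A(j+L)$ for all $j\in\pos$.
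\end{lemma}
\begin{proof}
The quadratic function $f_j$ maximized in the definition of $\nu_j$ has coefficients of bit size $O(j+L)$. Let $F$ be a face of $\xin$ of smallest dimension which contains a maximizer $x$. Then $x$ is in the relative interior of $F$, so it is a critical point of $f_j$ on the affine hull of $F$. It is the only one. Otherwise $f_j$ would be constant on a line through $x$, and this line would meet a smaller face. Hence $x$ is the unique solution of a linear system of bounded size, and $\nu_j$ is a rational of bit size $O(j+L)$. We find it by enumerating the polynomially many faces.

It follows that $\nu_j>0$ implies $\nu_j\geq2^{-O(j+L)}$. On the other hand, $\nu_k\leq2^{O(L)}\rho(A)^k$ for $k\geq1$. So $\nu_k<\nu_j$ as soon as $k>C_A(j+L)$.
\end{proof}

Up to rounding, $\kdiag(j)$ is the rank at which an envelope $B_2\rho(A)^{2k}+B_1\rho(A)^k$, with $B_1,B_2\leq2^{O(L)}$, falls below $\nu_j$. The same estimate thus gives $\kdiag(\ks)=O(\bigk+L)$. For a fixed matrix, the formula of~\cite{adje20} is therefore nearly optimal, but it is only available after the scan.

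\section{Over-approximation of the maximizer rank for a fixed system}
\label{mainresults}
In Subsections~\ref{sublattice}--\ref{sublower}, we fix $s=2$, the numbers $\omega_1,\omega_2$ and the integer $\sigma$ of (B1). For example, we can take $\omega_1=(3+4i)/5$ and $\omega_2=(5+12i)/13$. Let $E_n$ contain one element of each pair $\{e,-e\}$ in $\{-n,\dots,n\}^2\setminus\{0\}$. We denote by $\mathcal S_n$ the associated system. Its dimension is $(2n+1)^2$.

We call a pair $(a,m)$ of positive integers \emph{solvable} if $x^2+my=a$ for some $x,y\in\nn$.

\begin{lemma}[Manders and Adleman]
\label{malemma}
Deciding whether $(a,m)$ is solvable is NP-hard, even when $m$ does not divide $a$.
\end{lemma}
\begin{proof}
By~\cite{ma}, it is NP-complete to decide, given $\alpha,m,c$, whether $x^2\equiv\alpha\pmod m$ for some integer $0\leq x\leq c$. Let $a$ be the largest integer at most $c^2$ which is congruent to $\alpha$ modulo $m$. The question becomes whether $x^2+my=a$ has a solution in $\nn^2$. If $a<0$, the answer is no. If $a\geq0$ and $m\mid a$, the answer is yes. In these two cases we output $(2,3)$ and $(1,2)$ respectively.
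\end{proof}

We fix an integer $\gamma\geq1$ and put
\[
D=D(\gamma)=5\sigma(4\sigma+1)(2\gamma+5).
\]
Given $(a,m)$ with $m\nmid a$, we take an integer $H\geq\max\{40,9a,9m\}$ and we define
\begin{equation}
\label{params}
R=H^{4\sigma},\qquad M=HR,\qquad W=M^{2\gamma+5},\qquad \eta=W^{-5\sigma}=H^{-D}.
\end{equation}
In the construction below, polynomial time means polynomial in $\log H$. Recall that $\theta_1$ and $\theta_2$ can be approximated in time polynomial in the number of digits.

\subsection{Finding a small lattice in the orbit}
\label{sublattice}
For $b=(k,p)\in\rr\times\rr^2$, let $\Pi(b)=k\theta-p\in\rr^2$. When $b$ is integral, $\Pi(b)$ represents the point $k\theta$ of the torus.

\begin{lemma}
\label{basis}
We can compute in polynomial time a basis $b_j=(k_j,p_j)$, $j=1,2,3$, of $\zz^3$ such that
\[
0\leq k_j\leq R/2,\qquad |b_j|\leq R,\qquad |\Pi(b_j)|\leq H^{-3}.
\]
\end{lemma}
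\begin{proof}
Put $\delta=H^{-3}$. As $H\geq40$, we have $R\geq5(8/\delta)^\sigma$. Choose a rational vector $\theta'$ with $|\theta'-\theta|\leq\delta/(8R)$. The lattice
\[
\Gamma=\{(k/R,\ (k\theta'-p)/\delta)\mid(k,p)\in\zz^3\}
\]
has for dual the set of vectors $(R(e_0+e\cdot\theta'),\,-\delta e)$, where $(e_0,e)\in\zz\times\zz^2$. Every non-zero dual vector has length at least $4$. This is clear if $e=0$ or $|e|\geq4/\delta$. Otherwise, (B1) gives
\[
R\,|e_0+e\cdot\theta'|\geq R(8/\delta)^{-\sigma}-R\cdot\frac8\delta\cdot\frac{\delta}{8R}\geq4 .
\]
Compute an LLL-reduced basis $g_1,g_2,g_3$ of $\Gamma$, and let $g_3^*$ be its last Gram--Schmidt vector. The vector $g_3^*/\|g_3^*\|^2$ belongs to the dual lattice, so $\|g_3^*\|\leq1/4$. By~\cite[(1.7)]{lll}, $\|g_j\|\leq2\|g_3^*\|\leq1/2$ for all $j$.

Let $b_j\in\zz^3$ correspond to $\pm g_j$, with the sign chosen so that $k_j\geq0$. Then $k_j\leq R/2$ and $|\Pi(b_j)|\leq\delta/2+\delta/16$. Finally, $|p_j|\leq k_j+1\leq R$.
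\end{proof}

Let $v_j=\Pi(b_j)$ and $\tau=(1,\theta_1,\theta_2)$. Subtracting multiples of $\tau$ from $b$ and $b'$ shows that
\begin{equation}
\label{cross}
\det(\Pi(b),\Pi(b'))=\det(\tau,b,b')=\tau\cdot(b\times b').
\end{equation}
Put $\Delta=\det(v_1,v_2)$. The integer vector $b_1\times b_2$ is non-zero and its entries have modulus at most $2R^2$. So (B1) yields $M^{-2\sigma}\leq(4R^2)^{-\sigma}\leq|\Delta|\leq1$. In particular, $(v_1,v_2)$ is a basis of $\rr^2$. The coordinates of $\varphi\in\rr^2$ in this basis are
\[
X(\varphi)=\det(\varphi,v_2)/\Delta,\qquad Y(\varphi)=\det(v_1,\varphi)/\Delta .
\]
They satisfy
\begin{equation}
\label{XY}
|X(\varphi)|,\ |Y(\varphi)|\ \leq\ M^{2\sigma}|\varphi|\ \leq\ H^{D/10}|\varphi| .
\end{equation}
We write $u=X(v_3)$ and $w=Y(v_3)$. Thanks to the lower bound on $|\Delta|$, these two numbers and the coefficients of $X$ and $Y$ can be approximated to polynomially many digits in polynomial time.

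\begin{lemma}
\label{uw}
For all $r\in\zz^3\setminus\{0\}$, we have $|r_0+r_1u+r_2w|\geq(M^2|r|)^{-\sigma}$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{cross}, $\Delta\,(r_0+r_1u+r_2w)=\tau\cdot e$, where
\[
e=r_0\,b_1\times b_2+r_1\,b_3\times b_2+r_2\,b_1\times b_3 .
\]
The three cross products are linearly independent, so $e$ is a non-zero integer vector. Moreover, $2|e|\leq12R^2|r|\leq M^2|r|$. We conclude with (B1) and $|\Delta|\leq1$.
\end{proof}

\subsection{About the points outside the lattice}
We would like to test whether the orbit passes very close to the parabola $X^2+mY=a$. For $b=xb_1+yb_2+zb_3$, we have
\begin{equation}
\label{coords}
X(\Pi(b))=x+zu,\qquad Y(\Pi(b))=y+zw .
\end{equation}
When $z=0$, this tests the equation of Lemma~\ref{malemma}. A point with $z\neq0$ may however be close to the parabola by accident. It would give an approximate relation between $1,u,w$ and $u^2$, which linear forms in logarithms do not rule out. We avoid it by rescaling. For $t\in\{1,4,9\}$, the pair $(ta,tm)$ is solvable if and only if $(a,m)$ is, because $t\mid x^2$ implies $\sqrt t\mid x$.

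\begin{lemma}
\label{accident}
We can compute in polynomial time $t\in\{1,4,9\}$ with the following property. If $b\in\zz^3$ satisfies $|b|\leq M^\gamma$ and
\[
\big|X(\Pi(b))^2+tm\,Y(\Pi(b))-ta\big|\leq\eta ,
\]
then $b\in\zz b_1+\zz b_2$.
\end{lemma}
\begin{proof}
For $r\in\zz^4$, let $\Phi(r)=r_0+r_1u+r_2w+r_3u^2$. Let $\Phi'$ be obtained by replacing $u$, $w$ and $u^2$ with rationals at distance at most $\eta/(3W)$. Then $|\Phi(r)-\Phi'(r)|\leq\eta$ whenever $|r|\leq W$. Consider the integer program
\begin{equation}
\label{ilp}
r\in\zz^4,\qquad |r|\leq W,\qquad r_3\geq1,\qquad |\Phi'(r)|\leq2\eta .
\end{equation}

\emph{Any two solutions $r,r'$ are proportional.} Indeed, the vector $r''=r'_3r-r_3r'$ has last coordinate $0$, and it satisfies $|r''|\leq2W^2$ and
\[
|\Phi(r'')|\leq6W\eta<W^{-3\sigma}\leq(2M^2W^2)^{-\sigma}.
\]
By Lemma~\ref{uw}, $r''=0$.

\emph{Choice of $t$.} We solve~\eqref{ilp} with Lenstra's algorithm. If there is no solution, or if the solution found has $r_2=0$, we take $t=1$. Otherwise, the rational
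\[
\kappa=\frac{4r_0r_3-r_1^2}{4r_2^2}
\]
is the same for all the solutions. We take $t\in\{1,4,9\}$ such that $tm\kappa+a/m\notin\zz$. Such a $t$ exists. If the three numbers were integers, then $3a/m$ and $8a/m$ would be integers, and $m$ would divide $a$.

\emph{Correctness.} Let $b=xb_1+yb_2+zb_3$ be as in the statement, and suppose that $z\neq0$. By Cramer's rule, $|x|,|y|,|z|\leq6R^2M^\gamma\leq M^{\gamma+2}$. The vector
\[
r=(x^2+tmy-ta,\ \ 2xz,\ \ tmz,\ \ z^2)
\]
thus satisfies $|r|\leq3M^{2\gamma+4}\leq W$. By Eq.~\eqref{coords}, $|\Phi(r)|\leq\eta$. So $r$ is a solution of~\eqref{ilp} with $r_2\neq0$, and $t$ was chosen by the second rule. Evaluating $\kappa$ at $r$ gives $\kappa=(tmy-ta)/(tm)^2$. Therefore $tm\kappa+a/m=y\in\zz$, a contradiction.
\end{proof}

\subsection{Construction of the objective function}
\begin{proposition}
\label{gap}
We can compute in polynomial time a trigonometric polynomial $T$ on $\rr^2/\zz^2$, with rational coefficients and of degree at most $16D$ in each variable, such that:
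\begin{enumerate}
\item $1\leq\max T\leq6H+4$;
\item if $(a,m)$ is solvable, then $T(k\theta)\geq1$ for some integer $0\leq k\leq M/2$;
\item if $(a,m)$ is not solvable, then $T(k\theta)\leq-1$ for all integers $0\leq k\leq M^\gamma$.
\end{enumerate}
\end{proposition}
\begin{proof}
We replace $(a,m)$ by $(ta,tm)$, where $t$ is given by Lemma~\ref{accident}. We still have $a,m\leq H$.

Write $\arcsin\xi=\sum_{j\geq0}c_j\xi^{2j+1}$, where $c_j\geq0$ and $\sum_jc_j=\pi/2$, and let
\[
S(\xi)=\frac1{2\pi}\sum_{j<2D}c_j\sin^{2j+1}(2\pi\xi).
\]
Since $H\geq40>4\pi^2$, for $|\xi|\leq1/H$ we have $|S(\xi)-\xi|\leq\frac14(2\pi/H)^{4D+1}\leq\frac12H^{-2D}$.

The functions $X(S(\varphi_1),S(\varphi_2))$ and $Y(S(\varphi_1),S(\varphi_2))$ are trigonometric polynomials of degree less than $4D$. We round their coefficients to rationals, with a uniform error at most $\frac12H^{-2D}$ on the functions, and we call the results $\tilde X$ and $\tilde Y$. Let $|\varphi|\leq1/H$. By Eq.~\eqref{XY}, $|\tilde X-X|$ and $|\tilde Y-Y|$ are at most $H^{D/10-2D}$ at $\varphi$, and $|X|\leq H^{D/10-1}$. Hence
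\begin{equation}
\label{error}
|\varphi|\leq1/H\quad\Longrightarrow\quad|\tilde X^2-X^2|+m|\tilde Y-Y|\leq2H^{D/5-2D}\leq\eta/H .
\end{equation}
We define
\begin{equation}
\label{defT}
T=4+6(a-\tilde X^2)-\frac{H^4}{20}\big(\sin^2\pi\varphi_1+\sin^2\pi\varphi_2\big)-\frac{H^2}{\eta^2}\big(\tilde X^2+m\tilde Y-a\big)^2 .
\end{equation}
It has the announced degree, and $T\leq6H+4$.

\emph{Statements 1 and 2.} Let $x,y\geq0$ be reals such that $x^2+my=a$ and $x+y\leq H$, and let $\varphi=xv_1+yv_2$. Then $|\varphi|\leq H^{-2}$. By Eq.~\eqref{error}, $6(a-\tilde X^2)\geq-1$ at $\varphi$, and the last term subtracted in Eq.~\eqref{defT} is at most $1$. The other subtracted term is at most $2\pi^2/20<1$. Thus $T(\varphi)\geq1$.

The choice $(x,y)=(0,a/m)$ proves the first statement. If $(x,y)\in\nn^2$ is a solution, then $x+y\leq a\leq H$. Moreover, $\varphi\equiv k\theta$ modulo $\zz^2$, where $k=xk_1+yk_2$ lies in $[0,HR/2]$. This proves the second statement.

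\emph{Statement 3.} Suppose that $T(k\theta)>-1$ with $0\leq k\leq M^\gamma$. Let $p\in\zz^2$ be nearest to $k\theta$, and put $b=(k,p)$ and $\varphi=\Pi(b)$. Then $|b|\leq M^\gamma$ and $|\varphi|\leq1/2$. Each of the last two terms of Eq.~\eqref{defT} has modulus at most $6H+5\leq7H$ at $\varphi$. The first of them gives $4\varphi_j^2\leq\sin^2\pi\varphi_j\leq140/H^3$, so that $|\varphi|\leq1/H$. The second one and Eq.~\eqref{error} then give
\[
|X(\varphi)^2+mY(\varphi)-a|\leq(\sqrt{7H}+1)\,\eta/H\leq\eta .
\]
By Lemma~\ref{accident}, $x=X(\varphi)$ and $y=Y(\varphi)$ are integers. As $\eta<1$, we get $x^2+my=a$. Finally, $T(\varphi)>-1$ implies $\tilde X(\varphi)^2<a+5/6$, and so $x^2<a+1$ by Eq.~\eqref{error}. Hence $y\geq0$, and $(|x|,y)$ shows that $(a,m)$ is solvable.
\end{proof}

\subsection{The lower bound}
\label{sublower}
\begin{theorem}
\label{mainth}
Let $\gamma\geq1$ be an integer and let $n\geq16D(\gamma)$. Fix the system $\mathcal S_n$, and fix $Q=\Idd$ or $Q=-\Idd$. Given an integer $M$ and a rational vector $q$ such that $\pos\neq\emptyset$, it is NP-hard, under many-one reductions, to distinguish between
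\[
\bigk\leq M\qquad\text{and}\qquad\ks>M^\gamma .
\]
\end{theorem}
\begin{proof}
Given an instance $(a,m)$ of Lemma~\ref{malemma}, we take $H=\max\{40,9a,9m\}$ and $M$ as in Eq.~\eqref{params}. Let $T$ be given by Prop.~\ref{gap} and $q$ by Lemma~\ref{transfer}. Since $\max T\geq1$, the set $\pos$ is not empty.

Suppose that $(a,m)$ is solvable. By Eq.~\eqref{nuT}, $\nu_k\geq c_{E_n}2^{-k}$ for some $k\leq M/2$. For all $j\geq k+H$, we have $\nu_j\leq c_{E_n}2^{-j}(12H+9)<\nu_k$. So $\bigk\leq M/2+H\leq M$.

If $(a,m)$ is not solvable, Eq.~\eqref{nuT} gives $\nu_k<0$ for all $k\leq M^\gamma$.
\end{proof}

\begin{corollary}
\label{noapprox}
Let $n\geq16D(2\gamma)$, and fix $\mathcal S_n$ and $Q=\pm\Idd$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every $q$ such that $\pos\neq\emptyset$, an integer $K$ with
\[
\ks\leq K\leq(\bigk+L)^\gamma .
\]
\end{corollary}
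\begin{proof}
We use the reduction above with $2\gamma$ in place of $\gamma$. The size $L$ is polynomial in $\log H$. Taking $H$ larger than a suitable constant thus ensures that $L\leq M$. In the solvable case, $K\leq(2M)^\gamma\leq M^{2\gamma}$. In the other case, $K\geq\ks>M^{2\gamma}$.
\end{proof}

Corollary~\ref{noapprox} applies both to the over-approximations of $\bigk$ and to the values of $N$ that prevent a failure in the algorithm of~\cite{adje20}.

\begin{remark}
In these instances, $\bigk$ has $O(\log H)$ digits, so the hardness is not caused by the length of the output. Indeed, the coefficients of $T$ are $H^{O(1)}$, and so $T\geq3/4$ on a ball of radius $H^{-O(1)}$ around some point $\varphi$. Apply Lemma~\ref{basis} with a large enough fixed power $H'$ of $H$, and put $R'=H'^{4\sigma}$. Rounding the coordinates of $(2R',\,2R'\theta-\varphi)$ in the resulting basis gives a rank $k\in[R',3R']$ such that $k\theta$ lies in this ball. Then $\nu_k>0$, and Lemma~\ref{after} applies.
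\end{remark}

The construction also gives a lower bound for the positivity problem in which only the initial values vary.

\begin{corollary}
\label{recurrence}
There is a fixed polynomial $\chi\in\qq[Z]$, with simple roots, such that the two following problems are coNP-hard. In both, a rational sequence $(u_k)$ is given by its initial values.
\begin{enumerate}
\item The sequence obeys the recurrence of characteristic polynomial $\chi$. Given $M$ in binary, decide whether $u_k\geq0$ for all $k\leq M$.
\item The sequence obeys the recurrence of characteristic polynomial $(Z-1)\chi$. Decide whether $u_k\geq0$ for all $k\in\nn$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\gamma=2$ and $n=16D(2)$, and let $\chi$ be the characteristic polynomial of $O_{E_n}$. Its roots $\omega_1^{e_1}\omega_2^{e_2}$, $|e|\leq n$, are distinct. The first statement follows from Prop.~\ref{gap} with $u_k=-T(k\theta)$.

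For the second one, take $u_k=k/M-2T(k\theta)$. If $(a,m)$ is solvable, some term of rank at most $M/2$ is negative. Otherwise, $u_k>0$ for $k\leq M^2$, and $u_k>M-(12H+8)>0$ for $k>M^2$.
\end{proof}

\subsection{About systems with one frequency}
We define the \emph{number of independent frequencies} of $A$ as the rank of the multiplicative group generated by the numbers $\lambda/|\lambda|$, where $\lambda$ ranges over the non-zero eigenvalues of $A$. It equals $2$ for $\mathcal S_n$, and it is at most $1$ when $d\leq3$. We now show that two frequencies are necessary in Theorem~\ref{mainth}, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}
\label{onefreq}
Fix a matrix $A$, of any dimension, which satisfies Assumption~\ref{assum} and has at most one independent frequency. Given $(Q,q,\xin)$, we can decide in polynomial time whether $\pos$ is empty. If it is not, we can compute in polynomial time $\ks$ and an integer $K$ such that $\bigk\leq K\leq2C_A\bigk$.
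\end{theorem}
\begin{proof}
We may assume that the constant $C_A$ of Lemma~\ref{after} is a positive integer. Below, $\poly$ stands for a quantity bounded by a polynomial in $L$.

\emph{Elimination of the initial point.} Consider the formula
\[
\exists x\in\xin:\ (Zx)^\intercal QZx+q^\intercal Zx>0
\]
in the entries of a $d\times d$ matrix $Z$. It has a fixed number of variables and degree at most $4$. By~\cite{bpr}, we can compute in polynomial time an equivalent Boolean combination of sign conditions on integer polynomials $P(Z)$, whose degrees are bounded in terms of $d$ only. Thus the signs of the numbers $P(A^k)$ determine whether $k\in\pos$.

\emph{Dominant terms.} By hypothesis, there are an integer $g\geq1$ and an algebraic number $\zeta=e^{2\pi i\vartheta}$, with $\vartheta$ real and irrational, such that every $(\lambda/|\lambda|)^g$ is an integer power of $\zeta$. Fix $k_0\in\{1,\dots,g\}$. For each $P$, diagonalizing $A$ gives
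\[
P(A^{k_0+gl})=\sum_{\varrho}\varrho^{\,l}P_\varrho(\zeta^l)\qquad(l\in\nn).
\]
Here $\varrho$ ranges over a fixed finite set of positive algebraic numbers. The $P_\varrho$ are Laurent polynomials of bounded degree, with coefficients of polynomial size in a fixed number field. Taking real parts, we can assume that they are real on the unit circle. If they all vanish, so does $P(A^{k_0+gl})$. Otherwise, let $P^*$ be the non-zero $P_\varrho$ with the largest $\varrho$.

Let $\beta$ be $1$ or a root of some $P^*$. It has bounded degree and $h(\beta)\leq\poly$. The equality $\zeta^l=\beta$ forces $l\,h(\zeta)=h(\beta)$, hence $l\leq\poly$. For larger $l$, (B2) gives
\begin{equation}
\label{far}
|\zeta^l-\beta|\geq(2l)^{-\poly}.
\end{equation}
Factoring $P^*$, we get $|P^*(\zeta^l)|\geq(2l)^{-\poly}$. The other $P_\varrho$ are bounded by $2^{\poly}$ on the circle, and the ratios between the numbers $\varrho$ are fixed. So there is $l_0\leq\poly$ such that, for all $l\geq l_0$ and all $P$, Eq.~\eqref{far} holds and $P(A^{k_0+gl})$ has the sign of $P^*(\zeta^l)$.

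The points $\beta$ of modulus $1$ cut the circle into polynomially many open arcs, each of length at least $2^{-\poly}$ by Liouville's inequality. The signs of the $P^*$ are constant on each arc, and we compute them in polynomial time. We thus obtain a list of \emph{good} arcs such that, for $l\geq l_0$, we have $k_0+gl\in\pos$ if and only if $\zeta^l$ lies in a good arc.

\emph{First visit to an arc.} Identify a good arc with an interval $I\subset(0,1)$, and let $\iota$ be its length. By Dirichlet's theorem, there is $1\leq j\leq\lceil2/\iota\rceil$ such that $j\vartheta$ is at distance at most $\iota/2$ from $\zz$. By (B2), this distance is at least $2^{-\poly}$. So the progression $l_0,l_0+j,l_0+2j,\dots$ visits the arc before some bound $l_1\leq2^{\poly}$. The first visit is then
\[
\min\{l\mid (l,p)\in\zz^2,\ l_0\leq l\leq l_1,\ l\vartheta-p\in I\}.
\]
By Eq.~\eqref{far}, the numbers $l\vartheta-p$ with $l_0\leq l\leq l_1$ are at distance at least $2^{-\poly}$ from the endpoints of $I$. We can thus replace $\vartheta$ and these endpoints by rationals of polynomial size without changing the feasible set, and apply Lenstra's algorithm.

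We do this for every $k_0$ and every good arc. The polynomially many remaining ranks are tested with Lemma~\ref{after}. This decides whether $\pos$ is empty, and gives $\ks$ if it is not.

\emph{The integer $K$.} By Lemma~\ref{after}, $\bigk\leq K_0:=C_A(\ks+L)$. If $\ks\leq L$, we compute $\nu_0,\dots,\nu_{K_0}$ and return $\bigk$ itself. Otherwise, we return $K_0$, which is at most $2C_A\ks\leq2C_A\bigk$.
\end{proof}

\section{Example}
\label{example}
When the dimension is allowed to grow, no complexity assumption is needed. In the following family, every over-approximation of $\bigk$ has a number of digits which is exponential in $d$.

\begin{theorem}
\label{double}
There is an absolute constant $c>0$ with the following property. For all integers $s\geq2$ and $\ell\geq3$, there are a set $E$, whose associated system has dimension $d=10s-5$ and entries of $O(\log s)$ bits, and a vector $q$ with entries of $O(\ell+\log s)$ bits, such that, for $Q=\Idd$ and for $Q=-\Idd$,
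\[
2^{c\,\ell\,2^s}-2\leq\ks\leq\bigk<+\infty .
\]
\end{theorem}
\begin{proof}
Take one Gaussian prime $\varpi_j$ above each of the first $s$ primes congruent to $1$ modulo $4$, numbered so that $\varpi_s=2+i$. Let $\omega_j=\varpi_j/\overline{\varpi_j}$. These numbers have $O(\log s)$ bits, and they are multiplicatively independent by unique factorization in $\zz[i]$.

Put $y_j=\cos2\pi\varphi_j$ and $\varepsilon_j=2^{-\ell2^{j-1}}$, and define
\[
T_0=y_s^2-512\Big((y_1-\varepsilon_1)^2+\sum_{j<s}(y_{j+1}-y_j^2)^2\Big).
\]
Let $(\mathbf e_j)$ be the canonical basis of $\zz^s$. Up to sign, the non-zero frequencies of $T_0$ are among the vectors $\mathbf e_j$, $2\mathbf e_j$ for $j\leq s$, and $4\mathbf e_j$, $\mathbf e_{j+1}\pm2\mathbf e_j$ for $j<s$. They form a set $E$ with $5s-3$ elements. At a point where $y_j=\varepsilon_j$ for all $j$, we have $T_0=\varepsilon_s^2>0$.

We claim that
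\begin{equation}
\label{chain}
|y_s|\geq2\varepsilon_s\quad\Longrightarrow\quad T_0\leq-y_s^2 .
\end{equation}
Let $\xi$ be the largest of the numbers $|y_1-\varepsilon_1|$ and $|y_{j+1}-y_j^2|$. It suffices to show that $\xi\geq|y_s|/16$, which is clear if $\xi>1/16$. If $\xi\leq1/16$, then $|y_j|\leq\varepsilon_j+2\xi$ for all $j$. This follows by induction, since $\varepsilon_j\leq1/8$ gives
\[
|y_{j+1}|\leq(\varepsilon_j+2\xi)^2+\xi=\varepsilon_{j+1}+(4\varepsilon_j+4\xi+1)\xi\leq\varepsilon_{j+1}+2\xi .
\]
For $j=s$, we obtain $\xi\geq|y_s|/4$. This proves the claim.

At $\varphi=k\theta$, (B2) gives $|y_s|=\frac12|\omega_s^{2k}+1|\geq(k+2)^{-C}$. The constant $C$ is absolute, because $\omega_s=(3+4i)/5$. Let $B$ be an absolute integer such that $B\geq2^{-k}(k+2)^{2C}$ for all $k\in\nn$, and apply Lemma~\ref{transfer} to $T=BT_0$. The set $\pos$ is not empty. If $(k+2)^{-C}\geq2\varepsilon_s$, then Eq.~\eqref{chain} gives $T(k\theta)\leq-2^{-k}$, and so $\nu_k<0$ by Eq.~\eqref{nuT}. Therefore
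\[
\ks+2>(2\varepsilon_s)^{-1/C}\geq2^{\ell2^s/(4C)} .\qedhere
\]
\end{proof}

\section{Conclusion And Future Works}
\label{conclusion}
For a fixed matrix, the truncation rank of~\cite{adje20} is optimal up to a constant factor and an additive $O(L)$, once the first positive term is known. With at most one independent frequency, the scan for this term can be replaced by a polynomial-time computation. With two, there is for every $\gamma$ a fixed system on which even a bound within the $\gamma$-th power of the optimum is NP-hard to obtain. In growing dimension, a safe limit $N$ has to be doubly exponential in the worst case.

These lower bounds concern the location of a maximizer. They do not apply to the approximation of the optimal value within an additive error $\epsilon$, for which $O(L+\log(1/\epsilon))$ terms suffice when $A$ is fixed.

Two questions remain open. First, we do not know the smallest dimension of a fixed rational system for which $\bigk$ is NP-hard to compute. Our construction needs many harmonics because the proved value of $\sigma$ is large, and we do not claim that every system with two frequencies is hard. Second, we do not know whether $\ks$, when finite, is always at most doubly exponential in a polynomial of the size of the data under Assumption~\ref{assum}.

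\end{document}
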